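# Coordinate Descent for Sparse Classifiers: The Selected Features Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic coordinate descent (CD) is a standard heuristic for $\ell_0$-regularized classification. Dedieu, Hazimeh and Mazumder proved that its support stops changing after finitely many updates, and that it then converges linearly. We ask how long one has to wait. For the squared hinge loss, we show that no computable function of the data bounds the waiting time, and that it is undecidable whether CD selects a given feature. This holds with 32 orthonormal features, zero initialization, and any positive rational ridge parameter. With two more features, it is undecidable whether the final objective value is below $\epsilon$ or above $1-\epsilon$. Even without the $\ell_0$ penalty, the asymptotic rate of CD is uncomputable. The proofs simulate a counter machine using hinge terms that act on only one coordinate per sweep. By contrast, the limit of iterative hard thresholding is always computable, and CD has an explicit waiting time for all but finitely many values of the $\ell_0$ parameter.

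**Keywords:** sparse classification, $\ell_0$ regularization, coordinate descent, support identification, undecidability

## 1. Introduction

We study feature selection for linear classifiers trained with the squared hinge loss. Given samples $(x_i,y_i)\in\mathbb{Q}^p\times\{-1,+1\}$, write $z_i=y_ix_i$ and consider

$$
\min_{\beta\in\mathbb{R}^p}\ \frac1n\sum_{i=1}^n\big(1-\langle z_i,\beta\rangle\big)_+^2+\lambda_2\|\beta\|^2+\lambda_0\|\beta\|_0 . \tag{1}
$$

Dedieu, Hazimeh and Mazumder (2021), henceforth DHM, treat this problem with an exact method based on integer programming and with a much faster heuristic, cyclic CD. Their convergence theorem for CD provides an integer $N$ after which the support is constant. It gives no bound on $N$. Since the purpose of (1) is to select features, it is natural to ask how large $N$ can be, and whether one can recognize that the selection is final.

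There is reason to expect a simple answer. The smooth part of (1) is strongly convex, and each change of support after the first sweep lowers the objective by a fixed amount. Moreover, a global minimizer can be computed by enumerating the supports and the sets of samples with positive loss.

Nevertheless, **the limit of CD cannot be computed**. While its iterates approach a stationary point at a linear rate, their rescaled error can carry out an arbitrary computation. A new feature enters exactly when that computation halts.

**Related Work and Contributions:** Two lines of research are relevant.

**Support identification:** Hazimeh and Mazumder (2020) and DHM prove that the support of cyclic CD stabilizes under $\ell_0$ penalties. Lu (2014) treats iterative hard thresholding (IHT). For convex penalties, finite identification holds under a nondegeneracy assumption, both for proximal gradient methods (Liang et al., 2017; Nutini et al., 2019) and for cyclic CD (Klopfenstein et al., 2020). The available time bounds in this setting depend on a nondegeneracy margin. Díaz et al. (2026) obtain identification results for degenerate primal–dual problems. Cyclic updates are also known to be slow in the worst case (Sun and Ye, 2021), and can fail to converge on smooth convex functions (Bolte and Pauwels, 2020). In our examples the iterates do converge, and the condition number can be arbitrarily close to one.

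**Algorithms that compute:** Piecewise affine maps can simulate Turing machines (Koiran et al., 1994; Siegelmann and Sontag, 1995). Predicting the simplex method with Dantzig's rule is PSPACE-complete (Fearnley and Savani, 2015). The closest result we know is due to Chatziafratis et al. (2019), who show that *online* gradient descent for support vector machines can encode polynomial-space computations. There, each step uses the loss of a different example. Here, every step must decrease the same objective, so the influence between any two coordinates is symmetric. Overcoming this symmetry is the main new step. We also borrow reversible simulation from Bennett (1973) and clocked alternation between registers from Branicky (1995).

**Our Contributions:**

- We prove that the support selected by CD is undecidable, and that $N$ has no computable bound, even for orthonormal designs with $p=32$ (Theorem 1).
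- We show that the final objective value, which lies in $[0,1]$, cannot be predicted to within any fixed additive error below $1/2$ (Theorem 2).
- We show that the asymptotic rate of CD is uncomputable for the ordinary, convex, squared hinge SVM (Theorem 3).
- For comparison, we show that the support becomes computable if the updates are simultaneous, or if $\lambda_0$ avoids a finite set (Section 3).

These are worst-case results in exact arithmetic. They do not suggest that CD behaves badly on typical data.

### 1.1 Preliminaries and Notation

Let $g$ be the loss term in (1), let $G=g+\lambda_2\|\cdot\|^2$, and let $P=G+\lambda_0\|\cdot\|_0$. We write $[p]=\{1,\dots,p\}$, $t_+=\max(t,0)$, and $e_j$ for the standard basis vectors. Unmarked norms are Euclidean or spectral. The data matrix $X$ has nonzero columns $X_j$. The gradient of $g$ has Lipschitz constant $L=2\|X\|^2/n$ and coordinate-wise constants $L_j=2\|X_j\|^2/n$.

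Throughout, $\lambda_2>0$ and $\gamma>1$ are arbitrary fixed rationals. Define

$$
\hat L_j=\gamma L_j,\qquad D_j=\hat L_j+2\lambda_2,\qquad \tau_j=\sqrt{2\lambda_0/D_j},\qquad C_j(\beta)=\frac{\hat L_j\beta_j-\nabla_jg(\beta)}{D_j}.
$$

We call $C_j(\beta)$ the *candidate* for coordinate $j$.

> **Algorithm 1: Cyclic CD (DHM).** Start from $\beta^0$. For $j=1,\dots,p,1,\dots,p,\dots$, set $\beta_j\leftarrow C_j(\beta)$ if $|C_j(\beta)|\ge\tau_j$, and set $\beta_j\leftarrow0$ otherwise.

The iterate after $l$ updates is $\beta^l$, and a *sweep* is one pass through the coordinates. A *CD minimum* is a point with $\nabla_jG=0$ and $|\beta_j|\ge\tau_j$ on its support, and $|\nabla_jG|\le D_j\tau_j$ off its support. We use two results of DHM.

- **(F1)** Updating coordinate $j$ by an amount $\Delta$ lowers $P$ by at least $(\hat L_j-L_j)\Delta^2/2$. This needs only the coordinate-wise Lipschitz property. At a *tie*, meaning $|C_j(\beta)|=\tau_j$, it holds for both choices $0$ and $C_j(\beta)$.
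- **(F2)** If $\lambda_0>0$, the support of $\beta^l$ is constant for $l\ge N$, for some $N$. The iterates converge to a CD minimum with that support.

A *two-counter machine* has labels $1,\dots,r$ and two nonnegative integer counters. It starts at label $1$ and halts at label $r>1$. Each other label either increments a counter, or tests a counter and decrements it if it is positive. The next label depends on the current label and the outcome of the test. We fix a machine $\mathcal M$ for which it is undecidable whether it halts from counters $(\nu,0)$ (Minsky, 1967).

## 2. Cyclic Coordinate Descent: Undecidability Results

We consider in turn the support, the objective value, and the rate of convergence. All proofs are in Appendix A.

### 2.1 The Selected Support

**Theorem 1.** *From an integer $\nu\ge0$ one can compute a rational data set with $p=32$ and $X^TX=nI$, and a rational $\lambda_0>0$, with the following properties.*

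1. *There are exactly two CD minima. One, $\beta^\circ$, has support $[32]$ and is the unique global minimizer. The other, $\beta^*$, has support $[31]$.*
2. *Algorithm 1 started from zero converges to $\beta^\circ$ if $\mathcal M$ halts on $\nu$, and to $\beta^*$ otherwise.*

The condition number of $G$ in these instances is at most $1+1/\lambda_2$.

**Corollary 1.** *It is undecidable whether Algorithm 1 selects a given feature, and whether it converges to a global minimizer. No computable function of the input bounds $N$.*

Indeed, given such a bound, we could perform that many updates and inspect feature 32.

**Outline of the proof.** Near $\beta^*$, the error will have the form $\rho^tx^t$ after $t$ sweeps, where $\rho<1$ and $x^t$ encodes the machine. There are three obstacles.

First, a well-conditioned problem permits only weak interactions between coordinates. We therefore spread each machine step over many sweeps, using an exactly periodic clock.

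Second, a loss term through which one coordinate reads another normally changes both. We prevent this with auxiliary coordinates that we call *shutters*. Suppose $s$ and $s'$ begin each sweep with equal positive values, and each is multiplied by $\rho$ when updated. Then $\sigma=s-\rho s'$ is zero between the update of $s$ and that of $s'$, and positive at all other times. For a linear form $A$, the term

$$
(A-\sigma)_+^2-\tfrac12(A-2\sigma)_+^2 \tag{2}
$$

vanishes when $\sigma>|A|$. When $\sigma=0$, its gradient is exactly $A_+\nabla A$. Thus it can act on a coordinate placed between the shutters without disturbing any other coordinate.

Third, (2) has a negative coefficient, and every sample must have loss $1$ at the origin. Two further features allow us to meet these constraints, to start from zero, and to make the design orthonormal.

### 2.2 The Objective Value

The two limits in Theorem 1 are close to each other. Once correlated features are allowed, the difference can be made as large as possible. Note that $P(0)=1$, so a run from zero ends with a value in $[0,1]$.

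**Theorem 2.** *Fix $\epsilon\in(0,1/2)$. From $\nu$ one can compute a rational instance of (1) with $p=34$ such that the limit $\bar\beta$ of Algorithm 1, started from zero, satisfies*

$$
P(\bar\beta)\le\epsilon\ \text{ if }\mathcal M\text{ halts on }\nu,\qquad P(\bar\beta)\ge1-\epsilon\ \text{ otherwise.}
$$

In the first case the classifier has training error at most $\epsilon$. In the second, its objective is essentially that of the zero classifier.

### 2.3 The Rate in the Convex Case

When $\lambda_0=0$, the limit is the unique minimizer of $G$, and explicit upper bounds on the linear rate are known (Beck and Tetruashvili, 2013). The actual rate, however, cannot be computed.

**Theorem 3.** *Let $\lambda_0=0$, $D=2\gamma+2\lambda_2$ and $\rho=(2\gamma-1)/D$. From $\nu$ one can compute a rational data set with $p=32$ and $X^TX=nI$, whose minimizer $\beta^*$ has the following property. For Algorithm 1 started from zero,*

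$$
\limsup_{t\to\infty}\|\beta^{tp}-\beta^*\|^{1/t}
$$

*is at least $\rho+1/(2D)$ if $\mathcal M$ halts on $\nu$, and equals $\rho$ otherwise.*

## 3. Computable Cases

The next two results show which ingredients of Theorem 1 are essential. Their proofs adapt known techniques.

### 3.1 CD versus IHT

IHT applies the update of Algorithm 1 to all coordinates simultaneously, with a common rational constant $\hat L>L$ in place of $\hat L_j$.

**Proposition 1.** *For IHT with rational input and $\lambda_0\ge0$, one can compute an index $l$, a rational vector $\bar\beta$, algebraic numbers $\mu_k\in(0,1)$ and algebraic vectors $b_k$ such that*

$$
\beta^{l+t}=\bar\beta+\sum_k\mu_k^tb_k\qquad\text{for all }t\ge0 .
$$

*In particular, the limit and the asymptotic rate are computable.*

In Theorem 1 we have $L=L_j=2$. With $\hat L=2\gamma$, the two algorithms then use the same scalar update and have the same fixed points. They differ only in whether the updates are simultaneous.

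### 3.2 Problems without Ties

Let $\beta^S$ minimize $G$ among vectors supported in $S\subseteq[p]$, and define

$$
\delta=\min_{S,\,j}\big|\,|C_j(\beta^S)|-\tau_j\big|.
$$

Since $C_j(\beta^S)$ does not depend on $\lambda_0$, we have $\delta>0$ for all but at most $p2^p$ values of $\lambda_0$. Let $D_{\min}$ and $D_{\max}$ be the extreme values of $D_j$, and put

$$
L_G=L+2\lambda_2,\qquad J=\frac{P(\beta^0)}{\lambda_0}\max_j\frac{D_j}{\hat L_j-L_j},\qquad K=\frac{D_{\max}+pL_G^2/D_{\min}}{\lambda_2}.
$$

**Proposition 2.** *If $\lambda_0>0$ and $\delta>0$, then (F2) holds with*

$$
N\le p+pJ\left(2+K\Big(\log\frac{(1+L_G/D_{\min})^2P(\beta^0)}{\lambda_2\delta^2}\Big)_+\right).
$$

This is an $\ell_0$ analogue of the bound of Nutini et al. (2019).

**Remark 1.** By (F1), a CD minimum with a tie can be improved by changing one coordinate. Such a point is therefore never a fixed point of the local combinatorial search of DHM. The point $\beta^*$ in Theorem 1 is of this kind.

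## 4. Conclusion

Cyclic CD for Problem (1) always settles on a support, but no algorithm can determine in general which support that is, or how good the resulting classifier will be. The obstruction comes from sequential updates together with an exact tie at the threshold.

Our construction uses the fact that the squared hinge loss vanishes on a half-line, so it does not cover the logistic loss. Whether the selected support is decidable for that loss remains open. We have also not tried to minimize the number of features.

## Appendix A. Proofs and Technical Details

### A.1 Simulating the Machine with Small Updates

A *$j$-hinge sum* on $\mathbb{R}^d$ is an expression

$$
\varphi(x)=\sum_hc_h(\langle a_h,x\rangle+b_h)_+
$$

with rational coefficients, in which every $a_h$ has $j$-th entry $1$. Its *weight* is $\sum_h|c_h|\|a_h\|^2$, which does not involve the offsets $b_h$. A *cyclic system* consists of a $j$-hinge sum $\varphi_j$ for each $j\in[d]$. One sweep performs $x_j\leftarrow x_j+\varphi_j(x)$ for $j=1,\dots,d$. The weight of the system is the sum of the weights of the $\varphi_j$.

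**Lemma 1.** *Let $E_1,\dots,E_k$ be bounded sets that a linear form $\ell$ maps into pairwise disjoint compact intervals. Let $\psi_1,\dots,\psi_k$ be affine. Suppose that $\ell$ and the $\psi_e$ are rational and do not involve $x_j$. Then some $j$-hinge sum equals $\psi_e$ on $E_e$ for every $e$.*

**Proof.** Order the intervals increasingly. Choose a rational $\theta_e$ strictly below interval $e$ and strictly above the earlier ones. With $\psi_0=0$, take

$$
\sum_e\Big[\big(x_j+\psi_e-\psi_{e-1}+R(\ell-\theta_e)\big)_+-\big(x_j+R(\ell-\theta_e)\big)_+\Big].
$$

For large $R$, the $e$-th bracket on $E_{e'}$ equals $\psi_e-\psi_{e-1}$ if $e\le e'$, and zero otherwise. ∎

**Lemma 2.** *For every $\epsilon>0$ there are a cyclic system on $\mathbb{R}^{14}$ of weight at most $\epsilon$, a rational $\vartheta\in(0,1)$, and rational starting points $x^0(\nu)$ computable from $\nu$, whose orbits stay in $[-2,2]^{14}$. If $\mathcal M$ does not halt on $\nu$, then $x_1<\vartheta$ at all times. Otherwise, $x_1<\vartheta$ until some update makes $x_1>\vartheta$.*

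**Proof.** **Step 1: Encoding.** Let the halting label loop to itself. Encode a configuration with counters $n_1,n_2$ as

$$
\xi=(\text{label},\,4^{-n_1},\,4^{-n_2},\,\xi_4)\in[0,r]^4,
$$

where $\xi_4\in[0,1]$ records the history and starts at $0$. Divide the codes into $4r$ classes $E_0,\dots,E_{4r-1}$ according to the label and to which counters vanish. In the four cases for a given label, $2\xi_2+\xi_3$ lies in $[0,\frac34]$, $[1,\frac32]$, $[2,\frac94]$ or $\{3\}$. Hence $4\xi_1+2\xi_2+\xi_3$ maps the classes into disjoint compact intervals.

On $E_e$, let $F$ perform one machine step and replace $\xi_4$ by $(2e+\xi_4)/(8r)$. This is the restriction of an invertible affine map. The last coordinate maps the images $F(E_e)$ into disjoint compact intervals. Thus $F$ is injective, and Lemma 1 applies to both $F$ and $F^{-1}$.

Add a second register $\xi'\in\mathbb{R}^4$. The four phases

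$$
\xi'\leftarrow\xi'+F(\xi),\qquad \xi\leftarrow\xi-F^{-1}(\xi'),\qquad \xi\leftarrow\xi+\xi',\qquad \xi'\leftarrow\xi'-\xi
$$

take $(\xi,0)$ to $(F(\xi),0)$. In each phase, the increment does not depend on the register being changed. We may therefore perform it in $m$ equal steps, during which $(\xi,\xi')$ stays in $[0,r]^8$. By Lemma 1, the full increment of coordinate $j$ in phase $i$ is given throughout that phase by a $j$-hinge sum $\psi_{ij}$, which depends on neither $m$ nor $\nu$.

**Step 2: A periodic clock.** Let $T=4m$ and $k=2\sin(\pi/T)$. The sequences

$$
V_t=\sin(2\pi t/T+\phi),\qquad V'_t=\cos\big(2\pi(t+\tfrac12)/T+\phi\big)
$$

satisfy $V_{t+1}=V_t+kV'_t$ and $V'_{t+1}=V'_t-kV_{t+1}$. Choose $\phi$ so that each sequence takes $T$ distinct values. For each sequence, surround these values by disjoint compact intervals.

The clock has coordinates $(q_1,\dots,q_4,v,v')$, in this order. Coordinate $v$ *reads* $v'$, and the other five read $v$. For each clock coordinate $j$ and each $t$ modulo $T$, Lemma 1 gives a $j$-hinge sum $\chi_{j,t}$ with the following property on $[-2,2]^6$. It equals $1$ when the coordinate being read lies in its $t$-th interval, and $0$ when it lies in one of its other intervals.

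With these functions fixed, choose rational $T$-periodic approximations $v_t,v'_t$ of $V_t,V'_t$, and a rational approximation $\tilde k$ of $k$. For a rational $\eta\in(0,1)$, let $q_i^t=0$ if $(i-1)m\le(t\bmod T)<im$, and $q_i^t=\eta$ otherwise. Summing over one period, define

$$
\begin{aligned}
\varphi_{q_i}&=\textstyle\sum_t(q_i^{t+1}-q_i^t)\,\chi_{q_i,t},\\
\varphi_v&=\tilde kv'+\textstyle\sum_t(v_{t+1}-v_t-\tilde kv'_t)\,\chi_{v,t},\\
\varphi_{v'}&=-\tilde kv+\textstyle\sum_t(v'_{t+1}-v'_t+\tilde kv_{t+1})\,\chi_{v',t+1}.
\end{aligned}
$$

For the linear terms we use $v'=(v+v'+5)_+-(v+5)_+$, which has weight $3$, and the symmetric formula for $v$. By construction, these updates reproduce $(q^t,v_t,v'_t)$ exactly. As the approximations improve and $\eta\to0$, their weight tends to $6k\le3\pi/m$. We can thus make it at most $10/m$.

**Step 3: Assembly.** Put $x=(\zeta\xi,\zeta\xi',q,v,v')$ for a small rational $\zeta\in(0,1/r]$. For each term $c(\langle a,(\xi,\xi')\rangle+b)_+$ of $\psi_{ij}$, include in $\varphi_j$ the term

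$$
\frac cm\big(\langle a,(x_1,\dots,x_8)\rangle+\zeta b-q_i\big)_+ .
$$

Choose $\zeta$ so that $\zeta|\langle a,(\xi,\xi')\rangle+b|<\eta$ on $[0,r]^8$ for all these terms. Each then vanishes outside phase $i$, and during phase $i$ they add up to $\zeta\psi_{ij}/m$. So every $T$ sweeps simulate one machine step. The total weight is $O(1/m)$, which is at most $\epsilon$ for large $m$.

Finally, $\xi_1$ is always a multiple of $1/m$ in $[0,r]$, and it reaches $r$ exactly when the machine halts. Take $\vartheta=\zeta(r-\frac1{2m})$. ∎

### A.2 Shutters

The next lemma obtains all the updates of a cyclic system from a single function.

**Lemma 3.** *Let $\rho\in(0,1)$ be rational and let $\epsilon>0$. There are a function $H(u)=\sum_h\mu_h\langle\alpha_h,u\rangle_+^2$ on $\mathbb{R}^{29}$, a linear form $f$, and a bounded computable family of points $u^0(\nu)$, all rational, such that $\sum_h|\mu_h|(1+\|\alpha_h\|^2)\le\epsilon$ and the cyclic iteration*

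$$
u_k\leftarrow\rho\big(u_k+\nabla_kH(u)\big) \tag{3}
$$

*from $u^0(\nu)$ has the following properties.*

1. *After $t$ sweeps, $\|u\|=\Theta(\rho^t)$.*
2. *Once updated, $u_k$ stays at most $\inf_{\nu'}u^0_k(\nu')-1$.*
3. *At the start of each sweep, $\langle\alpha_h,u\rangle<0$ for all $h$.*
4. *If $\mathcal M$ does not halt on $\nu$, then $f(u)<0$ at all times. Otherwise, $f(u)<0$ until the last update of some sweep makes $f(u)>0$.*

**Proof.** Take a system from Lemma 2 of weight at most $\epsilon\rho^2/56$. Choose an integer $R$ with $\rho(R+4)\le R-1$. Translate every coordinate, and $\vartheta$, by $R+2$. This changes only the offsets, and the orbits now lie in $[R,R+4]^{14}$.

Order the coordinates as $u=(s_0,\tilde x_1,s_1,\dots,\tilde x_{14},s_{14})$, and let $\Lambda$ be a large integer. We will show that after $t$ sweeps,

$$
s_j=\Lambda\rho^t,\qquad \tilde x_j=\rho^tx_j^t, \tag{4}
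$$

where $x^t$ is the state of the cyclic system. The case $t=0$ defines $u^0(\nu)$.

Let $\sigma_j=s_{j-1}-\rho s_j$. For each term $c(\langle a,x\rangle+b)_+$ of $\varphi_j$, set

$$
A(u)=\rho^{-1}\sum_{i<j}a_i\tilde x_i+\sum_{i\ge j}a_i\tilde x_i+\frac{b}{\rho\Lambda}s_{j-1},
$$

and include $c\,[(A-\sigma_j)_+^2-\frac12(A-2\sigma_j)_+^2]$ in $H$. If $\Lambda\ge|b|$, both linear forms have norm at most $6\|a\|/\rho$. This pair therefore contributes at most $56|c|\|a\|^2/\rho^2$ to $\sum_h|\mu_h|(1+\|\alpha_h\|^2)$, which gives the required bound.

We prove (4) by induction over single updates. In the sweep that starts from time $t$, we have $|A|\le C\rho^t$, with $C$ independent of $\Lambda$ and $\nu$. Consider a pair belonging to $\varphi_j$.

*Case 1: the next coordinate to be updated is neither $\tilde x_j$ nor $s_j$.* Then $\sigma_j\ge(1-\rho)\Lambda\rho^{t+1}>|A|$, provided $\Lambda$ is large. Both hinge arguments are negative, so the pair contributes nothing.

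*Case 2: the next coordinate is $\tilde x_j$ or $s_j$.* Then $\sigma_j=0$, and the gradient of the pair is

$$
c\,\big[2A_+(\nabla A-\nabla\sigma_j)-A_+(\nabla A-2\nabla\sigma_j)\big]=cA_+\nabla A .
$$

Its $s_j$ entry is zero. Just before $\tilde x_j$ is updated, its $\tilde x_j$ entry is $c\rho^t(\langle a,x\rangle+b)_+$, where $x$ is the current state of the cyclic system.

Hence (3) multiplies each shutter by $\rho$, and sends $\tilde x_j$ to $\rho^{t+1}(x_j+\varphi_j(x))$. This proves (4), and with it properties 1 and 3. Property 2 follows from the choice of $R$, provided $(1-\rho)\Lambda\ge1$.

Let $f(u)=\tilde x_1-\vartheta s_{14}/\Lambda$. From the start of a sweep until $\tilde x_1$ is updated, it equals $\rho^t(x_1^t-\vartheta)$. From then until $s_{14}$ is updated, it equals $\rho^t(\rho x_1^{t+1}-\vartheta)<0$. Property 4 now follows from Lemma 2. ∎

### A.3 From Loss Functions to Data

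It suffices to construct *weighted* data, with loss $\sum_i\omega_i(1-\langle z_i,\beta\rangle)_+^2$ and positive rational $\omega_i$. By adding a sample $z=0$ if necessary, we may assume $\sum_i\omega_i=c^2$ for an integer $c$. Replace $z_i$ by $cz_i$, repeat it in proportion to $\omega_i$, and replace $\lambda_0$ by $\lambda_0/c^2$. The resulting instance of (1) has objective $P(c\beta)/c^2$ and satisfies $X^TX/n=\sum_i\omega_iz_iz_i^T$. Its CD iterates are the original ones divided by $c$. The labels can be chosen freely.

**Lemma 4.** *Let*

$$
g_0(\beta)=\tfrac12\beta^TQ\beta+\langle b,\beta\rangle+\sum_hw_h\,m_h(\beta)_+^2
$$

*have rational coefficients, where $Q$ is symmetric, each $m_h$ is affine, and $w_hm_h(0)>0$. Define*

$$
Q'=Q+2\sum_{w_h<0}w_h\nabla m_h\nabla m_h^T,\qquad \Gamma(g_0)=\tfrac12Q+\sum_{w_h>0}w_h\nabla m_h\nabla m_h^T .
$$

*If $Q'\succ0$, then for any ball one can compute weighted data with $\sum_i\omega_iz_iz_i^T=\Gamma(g_0)$ whose loss equals $g_0$ plus a constant on that ball. On the ball, every rational linear form is a rational combination of the functions $(1-\langle z_i,\beta\rangle)_+$.*

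**Proof.** For $w_h<0$, substitute $(m_h)_+^2=m_h^2-(-m_h)_+^2$. Every hinge now has a positive coefficient and a positive argument at the origin, so it is the loss of a weighted sample.

What remains is a quadratic with Hessian $Q'$. By rational diagonalization it is, up to a constant, a sum of $p$ terms $\frac12dt^2+qt$. Here $d>0$, $t=\langle l,\beta\rangle$, and the vectors $l$ form a basis. Up to a constant, each term equals

$$
\Big(\frac d{4\eta^2}-\frac q{4\eta}\Big)(1-\eta t)^2+\Big(\frac d{4\eta^2}+\frac q{4\eta}\Big)(1+\eta t)^2 .
$$

For small $\eta>0$, both coefficients are positive and $|\eta t|<1$ on the ball. These samples contribute $Q'/2$ to $\sum_i\omega_iz_iz_i^T$, and the hinges contribute $\sum_h|w_h|\nabla m_h\nabla m_h^T$. The total is $\Gamma(g_0)$. The last claim follows from $(1+\eta t)_+-(1-\eta t)_+=2\eta t$. ∎

### A.4 Proof of Theorem 1

Since the design will be orthonormal, every $\hat L_j$ will equal $2\gamma$. Set

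$$
D=2\gamma+2\lambda_2,\qquad \rho=\frac{2\gamma-1}D,\qquad \tau=\frac{\lambda_2}{4D},\qquad \lambda_0=\frac{D\tau^2}2 .
$$

Then all thresholds equal $\tau<1$, and $1-\rho=(1+2\lambda_2)/D$.

**Step 1: The main loss.** Apply Lemma 3 so that the numbers $w_h=-(2\gamma-1)\mu_h$, which we may assume nonzero, satisfy $\sum_h|w_h|(1+\|\alpha_h\|^2)\le1/32$. Write $u^0=u^0(\nu)$. Properties 1 and 2 imply $u_k^0\ge1$ for all $k$.

Choose an integer $B>\max_h|\langle\alpha_h,u^0\rangle|$. For an integer $B'$ to be fixed later, put

$$
u=u^0+(\beta_3,\dots,\beta_{31}),\qquad \beta^*=(B,B',-u^0,0),\qquad m_h(\beta)=\langle\alpha_h,u\rangle+\operatorname{sign}(w_h)(B-\beta_1).
$$

Then $w_hm_h(0)>0$. For a rational $\kappa$ with $0<\kappa\le1/(8D\|f\|)$, define

$$
g_1(\beta)=\tfrac12\|\beta\|^2-(1+2\lambda_2)\langle\beta^*,\beta\rangle+\sum_hw_h\,m_h(\beta)_+^2-D\beta_{32}\big(\tau+\kappa f(u)\big). \tag{5}
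$$

In the notation of Lemma 4, $\|Q-I\|\le\frac18$. Hence $Q'\succeq\frac34I$ and $\Gamma(g_1)\preceq\frac58I$. In particular, $g_1$ is convex and its gradient is $2$-Lipschitz.

Coordinate 2 appears separably in $g_1$. Let $\beta_{-2}$ denote the other coordinates, and let $P_1(\beta_{-2})$ be the penalized objective for $g_1$ with coordinate 2 deleted. Its smooth part is $2\lambda_2$-strongly convex, and its gradient at $(B,0,\dots,0)$ is bounded uniformly in $\kappa$. We can therefore compute a ball $\mathcal B$, independent of $\kappa$ and $B'$, that contains $\beta^*_{-2}$ and the set $\{P_1\le P_1(B,0,\dots,0)\}$. Fix $\kappa$ so small that

$$
\kappa|f(u)|<\rho\tau\quad\text{on }\mathcal B. \tag{6}
$$

**Step 2: Initialization and orthonormality.** We have

$$
\Delta:=I-\Gamma(g_1)-\tfrac1{16}(e_1+e_2)(e_1+e_2)^T\succeq\tfrac14I .
$$

We claim that $\Delta=\sum_k\pi_kl_kl_k^T$ for rational $\pi_k>0$ and rational vectors with second entries $l_{k2}>0$. Completing the square in coordinate 2 first gives $\Delta=d_0v_0v_0^T+\sum_{k\ge1}d_kv_kv_k^T$, with all $d_k>0$, $v_{02}=1$, and $v_{k2}=0$ for $k\ge1$. For small $\eta>0$, use $v_0$ with coefficient $d_0-\eta^2\sum_{k\ge1}d_k$, and the vectors $\eta v_0\pm v_k$ with coefficients $d_k/2$. This proves the claim.

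For positive rationals $M$ and $\theta$, define

$$
g_2(\beta)=\tfrac1{16}(M-\beta_1-\beta_2)_+^2+\sum_k\pi_k\big(\theta-\langle l_k,\beta\rangle\big)_+^2,\qquad g_0=g_1+g_2 .
$$

Then $g_0$ satisfies the hypotheses of Lemma 4, and $\Gamma(g_0)=I$. Moreover,

$$
-\nabla_1g_0(0)=(1+2\lambda_2)B+2\sum_{w_h>0}w_hm_h(0)+2\theta\sum_k\pi_kl_{k1}+\frac M8 .
$$

By property 3, $m_h(0)<B$, so the second term is at most $B/8$. Choose $\theta$ so that the third is at most $B/8$. Since $D-(1+2\lambda_2)>1$, we can choose $M>0$ to make $-\nabla_1g_0(0)=DB$.

Finally, choose $B'$ so large that $(1-\rho)B'\ge1$, and that every hinge argument in $g_2$ is negative whenever $\beta_2\ge(1-\rho)B'$ and $\beta_{-2}\in\mathcal B$.

**Step 3: The run.** Run Algorithm 1 from zero with loss $g_0$ and $\hat L_j=2\gamma$. The first update gives $\beta_1=B$. Since $\nabla_2g_2\le0$, the second gives $\beta_2\ge(1-\rho)B'$. From then on,

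$$
\beta_2\ge(1-\rho)B'\qquad\text{and}\qquad P_1(\beta_{-2})\le P_1(B,0,\dots,0).
$$

Indeed, these inequalities make $g_2$ vanish near $\beta$. An update of coordinate 2 is then $\beta_2\leftarrow\rho\beta_2+(1-\rho)B'$. Any other update is a CD update for $P_1$, which does not increase $P_1$ by (F1). So both inequalities persist, and we have a computable bound on the whole run.

Apply Lemma 4 on an open ball containing the run and $\beta^*$. The resulting data have an orthonormal design and produce the same run.

Suppose $\beta_1=B$ and $\beta_{32}=0$. For $k\in[29]$, formula (5) gives

$$
C_{k+2}(\beta)=\rho\big(u_k+\nabla_kH(u)\big)-u^0_k .
$$

Along the orbit of (3), this candidate is at most $-1$ by property 2, so it is kept. At the start of each later sweep, property 3 gives $m_h(\beta)<0$ for all $h$, so $C_1(\beta)=B$. By induction, $\beta_1=B$ and $u$ follows (3) for as long as $\beta_{32}=0$.

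The candidate for the last coordinate is always

$$
C_{32}(\beta)=\rho\beta_{32}+\tau+\kappa f(u). \tag{7}
$$

If $\beta_{32}=0$ and $f(u)<0$, this lies in $(0,\tau)$ by (6), and $\beta_{32}$ stays zero. So if $\mathcal M$ does not halt, then $\beta_{32}=0$ forever, $u\to0$, and the iterates converge to $\beta^*$.

If $\mathcal M$ halts, property 4 gives a sweep in which $C_{32}>\tau$. Whenever $\beta_{32}\ge\tau$, (6) and (7) give $C_{32}>\tau$ again, regardless of how $u$ has moved. Hence feature 32 stays in the support forever.

**Step 4: The CD minima.** From (5), $\nabla G(\beta^*)=-D\tau e_{32}$. Also $|\beta_j^*|\ge1$ for $j\le31$. Thus $\beta^*$ is a CD minimum with a tie in coordinate 32, and by (F1) it is not a global minimizer.

Any CD minimum $\beta$ satisfies $\|\nabla G(\beta)\|_\infty\le D\tau$. Strong convexity gives

$$
\|\beta-\beta^*\|\le\frac{(\sqrt{32}+1)D\tau}{2\lambda_2}=\frac{\sqrt{32}+1}8<1 .
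$$

Its support is therefore $[31]$ or $[32]$, and each support carries at most one CD minimum. A global minimizer exists, and it is a CD minimum by (F1). This proves Part 1. Part 2 follows from Step 3 and (F2). ∎

**Remark 2.** The sample size above depends on $\nu$. If warm starts are allowed, a single data set suffices. Build the data for input $0$, and start from $(B,B',u^0(\nu)-u^0(0),0)$. These points form a bounded set, so $\mathcal B$ can be chosen to contain the sublevel sets of $P_1$ for all of them. Step 3 then applies as before.

### A.5 Proof of Theorem 2

Start from the instance of Theorem 1, in which each sample has weight $1/n$. By Lemma 4, there are rationals $t_i$ with $\frac2n\sum_it_i(1-\langle z_i,\beta\rangle)_+=\beta_{32}$ along its run. Append the entries $(\kappa' t_i,0)$ to $z_i$. Add two samples, each of weight $W$, whose first 32 entries are zero and whose last two entries are

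$$
\zeta(\eta+1,\ \eta-1)\qquad\text{and}\qquad\zeta(\eta-1,\ \eta+1).
$$

We choose the positive parameters $W,\zeta,\kappa',\eta$ in this order, with $2W+1$ a large perfect square. While $\beta_{33}=\beta_{34}=0$, the first 32 coordinates follow their original run, and

$$
-\nabla_{33}g=4W\zeta\eta+\kappa'\beta_{32},\qquad -\nabla_{34}g=4W\zeta\eta . \tag{8}
$$

First consider $\kappa'=0$. The new coordinates have Lipschitz constant $4W\zeta^2(1+\eta^2)$ and a common threshold $\tau'$. They also have a common candidate function $C(s,s')$, where $s$ is the coordinate being updated and $s'$ is the other one. Direct calculation gives $C(0,0)<\tau'$ for $\eta<\eta_*$, with equality at $\eta_*$, where

$$
\eta_*^2=\frac{2\gamma\lambda_0W+\lambda_0\lambda_2/\zeta^2}{4W^2-2\gamma\lambda_0W}.
$$

For large $W$, and then large $\zeta$, we have $0<\eta_*<1$ and $\zeta\eta_*>1$.

At $\eta=\eta_*$, the function $C$ is increasing in $s$, because $\gamma>1$. It is nondecreasing in $s'$, and strictly increasing near the origin, because the two entries of each new sample have opposite signs. Therefore

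$$
C(s,s')\ge\min\{C(\tau'/2,0),\,C(0,\tau'/2)\}>\tau'\qquad\text{if }s,s'\ge0\text{ and }\max(s,s')\ge\tau'/2 .
$$

All iterates lie in the compact set $\lambda_2\|\beta\|^2\le P(0)=2W+1$. By continuity, the following holds on this set for all $(\kappa',\eta)$ near $(0,\eta_*)$: if $\beta_{33},\beta_{34}\ge0$ and one of them is at least its threshold, then both candidates exceed their thresholds. So once feature 33 enters with positive sign, feature 34 follows, and both stay forever.

A zero coordinate enters when $|\nabla_jg|\ge\sqrt{2\lambda_0D_j}$. The appended entries raise this level for $j=33$ by $O(\kappa'^2)$. Take $\kappa'$ so small that the increase is less than $\kappa'\tau_{32}/2$. Then take a rational $\eta<\eta_*$ sufficiently close to $\eta_*$. By (8), neither new feature enters while $\beta_{32}=0$, and feature 33 enters with positive sign as soon as $\beta_{32}\ge\tau_{32}$. All these choices can be made effectively.

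If $\mathcal M$ does not halt, the two new samples keep loss $1$, so $P(\bar\beta)\ge2W$. If it halts, then by (F2) the limit minimizes $G$ on a support containing 33 and 34. Compare it with the point whose only nonzero entries are $\beta_{33}=\beta_{34}=1/(2\zeta\eta)$. There, the new samples have zero loss, and the old samples have total loss at most $2$ for small $\kappa'$. Hence $P(\bar\beta)\le2+\lambda_2+34\lambda_0$.

The normalization of Section A.3 divides $P$ by $2W+1$. Taking $W$ large proves the theorem. ∎

### A.6 Proof of Theorem 3

Repeat Section A.4 with $\lambda_0=0$, choosing also $B>|f(u^0)|$. Replace the last term of (5) by

$$
-\tfrac14\beta_{32}^2+w\,m(\beta)_+^2,\qquad m(\beta)=f(u)-\beta_{32}+B-\beta_1,
$$

where $w>0$ and $w\|\nabla m\|^2\le1/32$. Then $0<m(0)<B$, $Q'\succeq\frac38I$ and $\Gamma(g_1)\preceq\frac58I$. So the construction of $g_2$, the bound on the run, and the application of Lemma 4 are unchanged.

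Now $\nabla G(\beta^*)=0$, so $\beta^*$ is the minimizer. The last coordinate is updated by

$$
\beta_{32}\leftarrow\Big(\rho+\frac1{2D}\Big)\beta_{32}+\frac{2w}D\,m(\beta)_+ .
$$

After the first update, and for as long as $f(u)<0$, the new hinge is inactive. During this time $\beta_1=B$, $\beta_{32}=0$, and $u$ follows (3).

If $\mathcal M$ does not halt, the error after $t$ sweeps is therefore $\Theta(\rho^t)$, by property 1 and the recursion for $\beta_2$. If it halts, property 4 makes $\beta_{32}$ positive. Each later sweep multiplies $\beta_{32}$ by at least $\rho+1/(2D)$, while $\beta^*_{32}=0$. ∎

### A.7 Proof of Proposition 1

Near its limit, IHT is a generalized power iteration in the sense of Journée et al. (2010). We use Theorem 2.9 of Attouch et al. (2013) in the following form. Let $h$ be proper, lower semicontinuous, semialgebraic, and continuous on its domain. A bounded sequence in that domain converges if, for some $a,b>0$ and all $t$,

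$$
h(v_{t+1})+a\|v_{t+1}-v_t\|^2\le h(v_t),\qquad \operatorname{dist}\big(0,\partial h(v_{t+1})\big)\le b\|v_{t+1}-v_t\|,
$$

where $\partial h$ is the limiting subdifferential.

**Lemma 5.** *Let $\Phi(u)=\frac12u^TAu+\sum_ic_i\langle a_i,u\rangle_+^2$ be strongly convex, with $A$ symmetric and $c_i\in\mathbb{R}$. Every orbit $u_{t+1}=\nabla\Phi(u_t)$ eventually has the form $\sum_k\mu_k^tb_k$ with all $\mu_k>0$.*

**Proof.** We use induction on the dimension. The zero orbit is trivial. Any other orbit never vanishes, so let $v_t=u_t/\|u_t\|$. By homogeneity, $v_{t+1}=\nabla\Phi(v_t)/\|\nabla\Phi(v_t)\|$. Convexity gives

$$
\Phi(v_{t+1})-\Phi(v_t)\ge\tfrac12\|\nabla\Phi(v_t)\|\,\|v_{t+1}-v_t\|^2,
$$

and $\|\nabla\Phi\|$ is bounded away from zero on the unit sphere. Let $h=-\Phi$ on the sphere and $h=+\infty$ elsewhere. Then $\nabla\Phi(v_t)-\nabla\Phi(v_{t+1})\in\partial h(v_{t+1})$, and $\nabla\Phi$ is Lipschitz. Hence $v_t$ converges to some $v$, and $\nabla\Phi(v)=\mu v$ with $\mu>0$.

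On a cone around $v$, every hinge with $\langle a_i,v\rangle\ne0$ is quadratic or zero. There, $\Phi$ agrees with a function

$$
\Psi(u)=\tfrac12u^TA'u+\sum_{a_i\perp v}c_i\langle a_i,u\rangle_+^2,
$$

where $A'$ is symmetric and $A'v=\mu v$. Thus $\Psi(\alpha v+u')=\frac12\mu\alpha^2+\Psi(u')$ for $u'\perp v$. The restriction of $\Psi$ to $v^\perp$ is strongly convex near zero, and hence everywhere by homogeneity. For large $t$, the component of $u_t$ along $v$ is multiplied by $\mu$ at each step. The orthogonal component follows an iteration of the same kind in $v^\perp$, to which the induction hypothesis applies. ∎

**Proof of the proposition.** Each IHT step lowers $P$ by at least $\frac12(\hat L-L)\|\beta^{l+1}-\beta^l\|^2$. If $\lambda_0>0$, every change of support after the first step moves some coordinate by at least the threshold. So the set $S$ of coordinates whose candidates are kept is eventually constant. If $\lambda_0=0$, then $S=[p]$ throughout.

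From then on, IHT is gradient descent on $G$ restricted to $S$, with step $1/D$ for $D=\hat L+2\lambda_2$. It converges to $\beta^S$. Near this point, the error $u\in\mathbb{R}^S$ obeys $u\leftarrow\nabla\Phi(u)$, where

$$
\Phi(u)=\tfrac12\|u\|^2-\big(G(\beta^S+u)-G(\beta^S)\big)/D .
$$

Near zero, $\Phi$ has the form in Lemma 5, and it is strongly convex because $\hat L>L$. A finite sum $\sum_kc_k\mu_k^t$ with positive bases has eventually constant sign. Therefore the set $\mathcal A=\{i:\langle z_i,\beta^l\rangle<1\}$ is also eventually constant.

Now perform the following test for $l=1,2,\dots$. Freeze the current sets $S$ and $\mathcal A$, skipping $l$ if $\beta^l$ is not supported in $S$. The frozen iteration is affine on $\mathbb{R}^S$, with a rational symmetric matrix whose eigenvalues lie in $(0,1)$. Its orbit from $\beta^l$ can thus be computed in the form stated in the proposition. Test whether $S$ and $\mathcal A$ remain correct along this entire orbit.

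The test consists of sign conditions on $C_j^2-\tau_j^2$ and $1-\langle z_i,\beta\rangle$. Each is a sum $\sum_kc_k\mu_k^t$ with real algebraic coefficients and positive algebraic bases. Unless it vanishes identically, its largest base with nonzero coefficient dominates beyond a computable time. So the test is decidable. When it succeeds, the frozen orbit is the true orbit, and we have shown that it succeeds for some $l$. ∎

### A.8 Proof of Proposition 2

After the first sweep, every nonzero coordinate has modulus at least $\tau_j$. By (F1), each later change of support lowers $P$ by at least $\lambda_0(\hat L_j-L_j)/D_j$. There are thus at most $J$ such changes.

We bound the time between changes by the argument of Beck and Tetruashvili (2013). Consider $p$ consecutive updates that start from $\beta$, keep the support equal to $S$, and have total displacement $\Delta$. They lower $G$ by at least $\frac12\sum_jD_j\Delta_j^2$. For $j\in S$, we have $|\nabla_jG(\beta)|\le D_j|\Delta_j|+L_G\|\Delta\|$. By strong convexity,

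$$
4\lambda_2\big(G(\beta)-G(\beta^S)\big)\le\|\nabla_SG(\beta)\|^2\le2\lambda_2K\sum_jD_j\Delta_j^2 .
$$

These updates therefore multiply $G-G(\beta^S)$ by at most $1-1/K$. After $s$ such blocks, and until the support changes,

$$
\lambda_2\|\beta-\beta^S\|^2\le e^{-s/K}P(\beta^0).
$$

Each $C_j$ is Lipschitz with constant $1+L_G/D_{\min}$. Let $s$ be the smallest integer exceeding

$$
K\Big(\log\frac{(1+L_G/D_{\min})^2P(\beta^0)}{\lambda_2\delta^2}\Big)_+ .
$$

After $s$ blocks, $|C_j(\beta)-C_j(\beta^S)|<\delta$ for all $j$, so every thresholding decision agrees with the decision at $\beta^S$. If the next $p$ updates leave the support unchanged, it never changes again. Each change thus occurs within $p(s+1)$ updates of the previous change or of the end of the first sweep. This gives $N\le p+pJ(s+1)$, as required. ∎
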